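# GRAPHLET MPNNS AND PATTERN TREES: A PROOF BY ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## Abstract

The distinguishing power of Graphlet Message-Passing Neural Networks (MPNNs) is captured by homomorphism counts of pattern trees. We derive this theorem from one identity. The exponential generating function of the counts, evaluated at a suitable point, equals $B^x$, where the integer $x$ spells out the Weisfeiler-Leman color of the root in base $B$. The proof needs only the exponential series and the uniqueness of digits. It covers vertex and graph embeddings, arbitrary counting conditions, and the exact match between layers and tree depth.

## 1 Introduction

MPNNs separate precisely those vertices and graphs that Weisfeiler-Leman color refinement separates (Xu et al., 2019; Morris et al., 2019). Color refinement can in turn be described by counting. Write $\mathsf{hom}(T,G)$ for the number of homomorphisms from $T$ to $G$, and $\mathsf{hom}(T^r,G^v)$ for the number that send $r$ to $v$.

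**Proposition 1** (Dvořák, 2010; Dell et al., 2018)**.** All MPNNs agree on vertices $v$ of $G$ and $w$ of $H$ exactly when $\mathsf{hom}(T^r,G^v)=\mathsf{hom}(T^r,H^w)$ for all rooted trees $T^r$. The same holds for graphs and unrooted trees.

Anonymous (2022) extends this result to networks that also receive counts of small graphs, called graphlets. In both results, the hard part is to show that the tree counts determine the colors. The proofs known to us do so by building trees, or combinations of trees, that tell colors apart, or by inverting a matrix of counts. Can this work be avoided?

It can, by summing over all trees at once. Here is the argument for graphs without labels or graphlets. Let $N(v)$ be the set of neighbors of $v$, take an integer $B$ larger than the number of vertices, and put

$$x_0(v)=0,\qquad x_{d+1}(v)=\sum_{u\in N(v)}B^{x_d(u)}. \tag{1}$$

The base-$B$ digits of $x_{d+1}(v)$ say how many neighbors have each value of $x_d$. Thus $x_d(v)$ is a name for the color of $v$ after $d$ rounds.

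Now give an ordered rooted tree the weight $\prod_s(\ln B)^{k_s}/k_s!$, where $k_s$ is the number of children of the vertex $s$. Let $F_d(v)$ be the weighted sum of $\mathsf{hom}(T^r,G^v)$ over all such trees of depth at most $d$. Then $F_0=1$, and splitting each tree at its root gives

$$F_{d+1}(v)=\sum_{k\ge0}\frac{(\ln B)^k}{k!}\Big(\sum_{u\in N(v)}F_d(u)\Big)^k=B^{\sum_{u\in N(v)}F_d(u)}. \tag{2}$$

Comparing (1) with (2), we get $F_d(v)=B^{x_d(v)}$. So the rooted counts determine the color of $v$. The unrooted counts determine $\sum_vB^{x_d(v)}$, whose digits are the color histogram of the graph.

Both recursions are classical. Storing a set or multiset in digits is standard in the study of neural networks (Zaheer et al., 2017; Xu et al., 2019), and (1) is a multiset version of the coding of finite sets by Ackermann (1937). Equation (2) is the usual exponential equation for rooted trees (Flajolet & Sedgewick, 2009, Chapter II), and passing from power sums to exponential sums is the idea behind moment generating functions. Our contribution is to notice that the two recursions coincide and that this proves the theorem. We are not aware of an earlier proof of this kind. As we show below, labels and graphlets just occupy a few more digits.

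## 2 Graphlet MPNNs

We recall the model of Anonymous (2022), which unifies those of Bouritsas et al. (2021) and Barceló et al. (2021). Graphs are finite, each vertex $v$ has a label $\mathsf{lab}_v$ (a real vector), and $\mathbb N$ contains $0$.

**Graphlet counts.** Fix rooted graphs $\mathcal P=\{P_1^r,\dots,P_p^r\}$, the *vertex-graphlets*, and graphs with two adjacent roots $\mathcal Q=\{Q_1^{r_1,r_2},\dots,Q_q^{r_1,r_2}\}$, the *edge-graphlets*. Fix also arbitrary conditions $\varphi$ and $\psi$ on vertex mappings, such as being a homomorphism or an induced subgraph isomorphism. For a vertex $v$ of $G$ and a neighbor $u\in N(v)$, define two vectors:

- $\mathbf g_v\in\mathbb N^p$, whose $i$th entry counts the maps $f:V_{P_i}\to V_G$ that satisfy $\varphi$ and have $f(r)=v$;
- $\mathbf l_{vu}\in\mathbb N^q$, whose $j$th entry counts the maps $f:V_{Q_j}\to V_G$ that satisfy $\psi$ and have $f(r_1)=v$ and $f(r_2)=u$.

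**Networks.** A $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNN $\mathcal M$ starts from $\mathbf l_v^{(0)}=(\mathsf{lab}_v,\mathbf g_v)$ and computes

$$\mathbf l_v^{(t+1)}=\mathsf{Update}^{(t)}\Big(\mathbf l_v^{(t)},\mathsf{Aggregate}^{(t)}\big(\{\!\{(\mathbf l_u^{(t)},\mathbf l_{vu})\mid u\in N(v)\}\!\}\big)\Big).$$

If it has $d$ layers, its outputs are $\mathcal M(G,v)=\mathbf l_v^{(d)}$ and $\mathcal M(G)=\mathsf{Readout}(\{\!\{\mathbf l_v^{(d)}\mid v\in V_G\}\!\})$.

The update, aggregation and readout functions are arbitrary. Their domains have at most the cardinality of $\mathbb R$, so they can all be chosen injective. Fix such a choice once and for all, and call the resulting $d$-layer network $\mathcal W_d$. It performs $d$ rounds of the $(\mathcal P_\varphi,\mathcal Q_\psi)$-WL procedure of Anonymous (2022).

## 3 Distinguishing power by one identity

There are several proofs of Proposition 1 and its relatives. Dvořák (2010) translates counting logic into linear combinations of graphs, using polynomial interpolation. Dell et al. (2018) invert infinite triangular matrices indexed by trees. Grebík & Rocha (2022) and Böker et al. (2023) use the Stone-Weierstrass theorem. For pattern trees, Barceló et al. (2021) and Anonymous (2022) adapt a Vandermonde argument of Grohe (2020).

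The simplest earlier proof we know, and the closest to ours, is that of Kozachinskiy (2025) for graphs without labels or graphlets. It orders the colors lexicographically and constructs a sequence of trees whose counts grow at strictly increasing rates along that order. This order is the numerical order of the codes in (1).

**Pattern trees.** A rooted $(\mathcal P,\mathcal Q)$-*pattern tree* $T^r$ consists of a vertex-labeled rooted tree, its *backbone*, together with finitely many attached copies of graphlets. A copy of a vertex-graphlet is attached by identifying its root with a backbone vertex. A copy of an edge-graphlet is attached by identifying $r_1$ with a backbone vertex and $r_2$ with a child of that vertex. The *depth* of $T^r$ is the depth of its backbone.

A $(\varphi,\psi)$-*homomorphism* to $G$ is a map $V_T\to V_G$ whose restriction

- to the backbone is a label-preserving homomorphism,
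- to each copy of a vertex-graphlet satisfies $\varphi$, and
- to each copy of an edge-graphlet satisfies $\psi$.

Let $\mathsf{hom}_{\varphi,\psi}(T^r,G^v)$ count those that send $r$ to $v$. Forgetting the root of a pattern tree of depth at most $d$ gives an *unrooted* pattern tree $T$ of depth at most $d$, with

$$\mathsf{hom}_{\varphi,\psi}(T,G)=\sum_{v\in V_G}\mathsf{hom}_{\varphi,\psi}(T^r,G^v).$$

Backbone labels and the parent-to-child orientation follow the proof in Anonymous (2022, Appendix A.1).

**Main result.** We prove the characterization in the following form.

**Theorem 2.** Let $G$ and $H$ be graphs, $v\in V_G$, $w\in V_H$ and $d\in\mathbb N$. The following are equivalent:

- **(a)** $\mathsf{hom}_{\varphi,\psi}(T^r,G^v)=\mathsf{hom}_{\varphi,\psi}(T^r,H^w)$ for all rooted $(\mathcal P,\mathcal Q)$-pattern trees of depth at most $d$;
- **(b)** $\mathcal M(G,v)=\mathcal M(H,w)$ for all $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs with at most $d$ layers;
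- **(c)** $\mathcal W_d(G,v)=\mathcal W_d(H,w)$.

The corresponding statements for unrooted pattern trees and graph embeddings are also equivalent. In both cases, if $d\ge|V_G|+|V_H|$, then (c) implies equality of the counts for pattern trees of every depth.

This contains Theorem 2 of Anonymous (2022), the converse stated after it, and the two bounded-depth equivalences in its appendix. The proof, in Appendix A.1, relies on none of the results cited above.

The original proof carries a finite separating family of trees through an induction. In each round it forms label-compatible products, picks a count vector of maximal support, imports a lemma to choose exponents, and inverts a Vandermonde matrix. It then repeats this for graph embeddings. Interpolation or the linear independence of characters would shorten these steps, but would still leave a separation lemma to be applied to the tree counts in each round. Our proof has no such lemma. It never selects a tree, and it uses hypothesis (a) once, by substitution into a fixed sum.

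Compared with Kozachinskiy (2025), we need no ordering of colors, no growth rates, no choice of a large parameter at each depth, and no special case for vanishing counts. The last point matters here. In his setting, counts vanish only at isolated vertices, which are treated separately. With labels and graphlets they can vanish anywhere, and a single tree need not separate all colors. For instance, a tree has count zero at every vertex whose label differs from that of its root.

## 4 Looking ahead

**Other neighborhoods.** The proof does not use the symmetry of adjacency, and $N(v)$ may be any multiset with fewer than $B$ elements. For example, take $q=0$ and let $N(v)$ list $f(r_2)$ for each admissible map $f$ of a two-rooted graphlet with $f(r_1)=v$. Recursion (3) below then counts maps from trees whose edges have been replaced by that graphlet. The same proof therefore gives the characterization for pattern-induced neighborhoods in Anonymous (2022, Theorem 13).

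**Sizes of trees.** Our series has nonnegative terms and an integer sum, so its value is the ceiling of any sufficiently large finite partial sum. Hence finitely many trees suffice for given $G$, $H$ and $d$. The numbers involved are towers of exponentials, however, and the argument gives no useful bound on the size of these trees. It would be interesting to know whether another evaluation of the generating function does.

## A Appendix

### A.1 Proof of main theorem

Let $V$ be the disjoint union of $V_G$ and $V_H$. Neighbors, counts and embeddings of a vertex in $V$ always refer to its own graph. Number the labels that occur in $V$ as $0,1,2,\dots$, and identify each with its number. Trees with any other backbone label have count zero in both graphs, so we ignore them.

**Trees.** We describe a rooted pattern tree by an expression

$$T=\big(\ell,\mathbf m;\,(\mathbf n_1,T_1),\dots,(\mathbf n_k,T_k)\big).$$

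Here $\ell$ is the root label, and $\mathbf m\in\mathbb N^p$ counts the copies of each vertex-graphlet at the root. The root has $k\ge0$ children. The subtree at the $i$th child is $T_i$, and $\mathbf n_i\in\mathbb N^q$ counts the copies of each edge-graphlet on the edge to that child.

Let $\mathcal T_0$ consist of the expressions with $k=0$, and $\mathcal T_{d+1}$ of those with all $T_i\in\mathcal T_d$. The list of children is ordered, so a tree may have several expressions. The members of $\mathcal T_d$ describe exactly the pattern trees of depth at most $d$.

Write $h_T(v)$ for the number of $(\varphi,\psi)$-homomorphisms from $T$ that send the root to $v$. Once the images of the root and its children are fixed, the graphlet copies and the subtrees are mapped independently. Hence

$$h_T(v)=[\mathsf{lab}_v=\ell]\;\mathbf g_v^{\mathbf m}\prod_{i=1}^k\ \sum_{u\in N(v)}\mathbf l_{vu}^{\mathbf n_i}\,h_{T_i}(u), \tag{3}$$

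where $[\,\cdot\,]$ is an indicator, $\mathbf z^{\mathbf m}=\prod_jz_j^{m_j}$, and $0^0=1$.

**Codes.** Fix an integer $B\ge2$ larger than $|V|$ and all graphlet counts in $G$ and $H$. Digits are taken in base $B$. We use the following fact.

> $(*)$ A multiset $X$ of fewer than $B$ natural numbers is determined by $\sum_{x\in X}B^x$, because digit $i$ of this sum is the multiplicity of $i$.

Put $K=p+q+1$. We store vertex data in digits $0,\dots,p$ and edge data in digits $p+1,\dots,p+q$:

$$a(v)=\mathsf{lab}_v+\sum_{i=1}^p(\mathbf g_v)_i\,B^i,\qquad b(v,u)=\sum_{j=1}^q(\mathbf l_{vu})_j\,B^{p+j}.$$

The higher digits store the neighbors:

$$x_0(v)=a(v),\qquad x_{d+1}(v)=a(v)+B^K\sum_{u\in N(v)}B^{\,b(v,u)+x_d(u)}. \tag{4}$$

**Lemma 3.** If $v,w\in V$ and $x_d(v)=x_d(w)$, then every $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNN has $\mathbf l_v^{(t)}=\mathbf l_w^{(t)}$ at all layers $t\le d$.

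*Proof.* We use induction on $d$. The lowest $p+1$ digits give $\mathbf l_v^{(0)}=\mathbf l_w^{(0)}$, which settles $d=0$. For $d\ge1$, delete the lowest $K$ digits and apply $(*)$. This gives a bijection $u\mapsto u'$ from $N(v)$ to $N(w)$ with

$$b(v,u)+x_{d-1}(u)=b(w,u')+x_{d-1}(u').$$

The functions $b$ and $x_{d-1}$ use disjoint digit positions, so $\mathbf l_{vu}=\mathbf l_{wu'}$ and $x_{d-1}(u)=x_{d-1}(u')$. By induction, $\mathbf l_u^{(t)}=\mathbf l_{u'}^{(t)}$ for all $t<d$. Thus $v$ and $w$ start with the same embedding and receive the same multiset of messages in each of the first $d$ layers. □

**Lemma 4** (The identity)**.** There are weights $c(T)>0$ such that, for all $d\in\mathbb N$ and $v\in V$,

$$\sum_{T\in\mathcal T_d}c(T)\,h_T(v)=B^{x_d(v)}.$$

*Proof.* All terms below are nonnegative, so sums may be multiplied out and rearranged freely. The exponential series gives

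$$B^{a(v)}=B^{\mathsf{lab}_v}\sum_{\mathbf m\in\mathbb N^p}\alpha_{\mathbf m}\,\mathbf g_v^{\mathbf m},\qquad B^{b(v,u)}=\sum_{\mathbf n\in\mathbb N^q}\beta_{\mathbf n}\,\mathbf l_{vu}^{\mathbf n}, \tag{5}$$

with $\alpha_{\mathbf m}=\prod_i(B^i\ln B)^{m_i}/m_i!$ and $\beta_{\mathbf n}=\prod_j(B^{p+j}\ln B)^{n_j}/n_j!$. Define recursively

$$c(T)=B^\ell\,\alpha_{\mathbf m}\,\frac{(B^K\ln B)^k}{k!}\prod_{i=1}^k\beta_{\mathbf n_i}\,c(T_i),$$

and let $F_d(v)=\sum_{T\in\mathcal T_d}c(T)h_T(v)$.

*Base case.* By (3) and (5), $F_0(v)=B^{a(v)}=B^{x_0(v)}$.

*Inductive step.* Multiply (3) by $c(T)$ and sum over $\ell$, $\mathbf m$, $k$ and the $k$ pairs $(\mathbf n_i,T_i)$. These pairs range independently over $\mathbb N^q\times\mathcal T_d$, so (5) gives

$$F_{d+1}(v)=B^{a(v)}\sum_{k\ge0}\frac{(B^K\ln B)^k}{k!}\Big(\sum_{u\in N(v)}B^{b(v,u)}F_d(u)\Big)^k.$$

Substitute $F_d(u)=B^{x_d(u)}$ and sum the exponential series. By (4), the result is $B^{x_{d+1}(v)}$. □

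**Proof of Theorem 2.**

$\boxed{\text{(a)}\Rightarrow\text{(b)}}$ For vertices, Lemma 4 gives $x_d(v)=x_d(w)$, and Lemma 3 applies. For graphs, summing Lemma 4 over the vertices gives

$$\sum_{v\in V_G}B^{x_d(v)}=\sum_{T\in\mathcal T_d}c(T)\,\mathsf{hom}_{\varphi,\psi}(T,G)=\sum_{T\in\mathcal T_d}c(T)\,\mathsf{hom}_{\varphi,\psi}(T,H)=\sum_{w\in V_H}B^{x_d(w)}.$$

By $(*)$, the two graphs have the same multiset of codes. By Lemma 3, they pass the same multiset to $\mathsf{Readout}$.

$\boxed{\text{(b)}\Rightarrow\text{(c)}}$ Take $\mathcal M=\mathcal W_d$.

$\boxed{\text{(c)}\Rightarrow\text{(a)}}$ This is the standard direction. By injectivity, the $\mathcal W_d$-embedding of $v$ determines $\mathbf l_v^{(0)}$. For $d\ge1$, it also determines the multiset of pairs formed by the $\mathcal W_{d-1}$-embedding of $u$ and $\mathbf l_{vu}$, for $u\in N(v)$. By (3) and induction on $d$, it therefore determines $h_T(v)$ for every $T\in\mathcal T_d$. For graphs, the injective readout determines the multiset of vertex embeddings, and hence $\sum_vh_T(v)$.

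For the last assertion, consider the partitions of $V$ by the vertex embeddings of $\mathcal W_0,\mathcal W_1,\dots$. Each arises from its predecessor by the same refinement rule, so they are constant from round $|V|$ on. Condition (c) depends only on the partition: it says that $v$ and $w$ share a class or, for graphs, that every class meets $V_G$ and $V_H$ equally often. Thus (c) for one $d\ge|V|$ gives (c), and hence (a), for all larger $d$. □

### A.2 Details on the statement

The following examples are not part of the proof. They show that two features of the converse direction cannot be dropped.

**The number of layers must depend on the graphs or on the tree depth.** Take $\mathcal P=\mathcal Q=\emptyset$ and equal labels. Compare a vertex of a triangle with the middle vertex of a path on $2d+1$ vertices. Every tree $T$ of depth at most $d$ has count $2^{|E_T|}$ at both, so no $d$-layer network separates them. Yet they start $2^{d+1}$ and $2^{d+1}-2$ walks of length $d+1$, respectively.

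**Edge-graphlets must point from parent to child.** Allowing both orientations only adds trees to hypothesis (a), so (a) ⇒ (b) holds under either reading. The converse would fail, because a vertex $v$ receives $\mathbf l_{vu}$ but not $\mathbf l_{uv}$.

To see this, let $G$ consist of a triangle, a disjoint 4-cycle, and an apex adjacent to all seven cycle vertices, with all labels equal. Let $\mathcal P=\emptyset$ and $\mathcal Q=\{Q\}$, where $Q$ is a 4-clique containing $r_1$ and $r_2$, with a pendant vertex added at $r_1$. Let $\psi$ select injective homomorphisms.

The cycle vertices have degree three and $r_1$ has degree four, so $\mathbf l_{vu}=0$ for every cycle vertex $v$. Each cycle vertex is adjacent to the apex and to two cycle vertices. By induction on the layers, every network gives all seven the same embedding. But a single backbone edge carrying a reversed copy of $Q$ has positive count on the triangle and count zero on the 4-cycle.
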